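# A cube-root law in the barrier degree for one small update of an interior-point method with a hyperbolic kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the small-update primal-dual interior-point method for linear optimization based on the kernel function with barrier term $\coth^p t$. The threshold $\tau$ and the product $\theta\sqrt n$ are fixed, and the barrier degree $p$ is large and at most $\sqrt n$. The known analysis allows $O(p^2)$ Newton steps after each barrier update. We construct problems, with starting points whose proximity tends to zero, on which the first update needs $\Omega((p/\log p)^{1/3})$ steps for every choice of the common primal-dual step sizes. We also give an explicit step size that needs $O((p/\log p)^{1/3})$ steps from every point of proximity at most $\tau/2$, so this order is exact for such points. The same step size lowers the total bound from $O(p^2\sqrt n\log\frac n\epsilon)$ to $O((p/\log p)^{1/3}\sqrt n\log\frac n\epsilon)$. The matching lower bound concerns one update, not a whole run.

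## 1. Introduction

Consider a linear optimization problem and its dual,
$$(P)\quad \min\{\mathbf c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=\mathbf c,\ s\ge 0\},$$
where $A$ has $n$ columns and full row rank. Both problems are assumed strictly feasible. For a strictly feasible point and a barrier parameter $\mu>0$, put $v=\sqrt{xs/\mu}$. The point is the $\mu$-center exactly when $v$ is the all-one vector $e$.

A kernel function (KF) $\psi$ defines the proximity $\Psi(v)=\sum_i\psi(v_i)$ and the search direction
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{1}$$
The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are the orthogonal projections of $-\nabla\Psi(v)$ onto $\mathcal N=\ker(A\,\mathrm{diag}\sqrt{x/s})$ and $\mathcal N^\perp$. The method multiplies $\mu$ by $1-\theta$ and then takes steps along (1) until $\Psi(v)\le\tau$.

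This framework is due to Peng, Roos and Terlaky [2] and to Bai, El Ghami and Roos [3]. It has since been applied to trigonometric [4] and hyperbolic [1, 5, 6] barrier terms. Our starting point is [1], which introduces
$$\psi(t)=\frac{t^2-1}{2}+\frac{\sinh^2 1}{p\coth^{p-1}1}\left(\coth^pt-\coth^p1\right),\qquad p\ge2.\tag{2}$$
For large updates, the choice $p=\log n$ gives $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. For small updates, [1] allows $O(p^2)$ steps per update and $O(p^2\sqrt n\log\frac n\epsilon)$ in total. The degree recommended for large updates therefore costs a factor $\log^2n$ in the small-update bound.

We ask how much of the factor $p^2$ is unavoidable. **Throughout, $\tau\ge1$ and $\nu>0$ are fixed, $\theta=\nu/\sqrt n$, $n\ge p^2$, and $p$ exceeds a constant depending on $\tau$ and $\nu$.** We prove the following.

- One update can require $\Omega((p/\log p)^{1/3})$ steps, even when the step sizes are chosen with full knowledge of the problem. This happens from points whose proximity tends to $0$ as $p\to\infty$ (Theorem 4.4).
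- An explicit step size needs $O((p/\log p)^{1/3})$ steps for every update made at proximity at most $\tau/2$. From every admissible start, it needs $O((p/\log p)^{1/3}\sqrt n\log\frac n\epsilon)$ steps in total, for $\epsilon\le n/2$ (Theorem 3.7).

The closest lower bound we know is that of Todd and Ye [7]. They showed that long-step primal-dual methods can need order $n^{1/3}$ iterations to reduce the duality gap by a constant factor, and our balance between the number and the length of steps is in the same spirit. The lower bounds in [8, 9] come from winding central paths, and we borrow the repetition of coordinates from [8]. We know of no earlier lower bound in the barrier degree that covers all step sizes.

Our step size treats the negative part of $\nabla\Psi$ separately. Ai and Zhang [10] used a splitting by signs to change the direction, whereas we keep the direction (1).

Operations on vectors are componentwise, $\|\cdot\|$ is the Euclidean or spectral norm, and $x_\pm=\max\{\pm x,0\}$. The letters $c,C$ denote positive constants that depend only on $\tau,\nu$ and may change between occurrences. We write $a\asymp a'$ for $ca'\le a\le Ca'$. The symbol $o(1)$ refers to $p\to\infty$, uniformly in $n$ and in the problem. Finally,
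$$\lambda=\left(\frac{\log p}{p}\right)^{1/3}.$$

Section 2 collects properties of the KF. Section 3 proves the upper bounds, Section 4 gives the worst-case example, and Section 5 concludes.

## 2. The kernel function and its properties

### 2.1. Some technical lemmas

Write $\psi'(t)=t-f(t)$. The function $f$ is positive and satisfies
$$f(1)=1,\qquad L(t):=-\frac{f'(t)}{f(t)}=\frac{p-1}{\sinh t\cosh t}+2\coth t .$$
Thus $f$, $L$ and $\psi''=1+Lf$ are decreasing. On the interval $I=[\frac12,3+2\sqrt\tau]$ we have $L\asymp p$.

**Lemma 2.1.** *Let $t\le t'$ belong to $I$.*

1. *$e^{cp(t'-t)}\le f(t)/f(t')\le e^{Cp(t'-t)}$ and $\psi''(t)\asymp1+pf(t)$. In particular, $\psi''(t)\asymp\psi''(t')$ if $t'-t=O(1/p)$, and $\psi''(t)\asymp p$ if $t=1+O(1/p)$.*
2. *$\psi'(t)^2\le Cp\max\{1,f(t)\}\psi(t)$. If $f(t)\ge2$, then $f(t)\le Cp\,\psi(t)$.*
3. *$\psi(t)\ge c\min\{p(t-1)^2,|t-1|\}$. If $t\le1$, then $\psi(t)\ge cp(t-1)^2$.*
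4. *If $v>0$ and $\Psi(v)\le\tau+1$, then $\|v-e\|\le2\sqrt\tau$, $f(v_i)\le Cp$ and $v_i\ge1-C\lambda^3$ for all $i$.*

*Proof.* Item 1 follows from $L\asymp p$.

For item 2, integrate $(\psi'^2)'=2\psi''\psi'$ between $1$ and $t$. For its second assertion, note that $|\psi'|\ge f/2$ when $f\ge2$.

Item 3 follows from convexity and from $\psi''\ge cp$ on $(0,1+1/p]$.

In item 4, $\psi''\ge1$ gives $\|v-e\|^2\le2\tau+2\le4\tau$. Items 1 and 2 give $\psi(\frac12)>\tau+1$, so $v_i\in I$. They then give the two remaining bounds. ∎

Define $t_1<1$ by $\psi'(t_1)=-p^{1/4}$, so that $1-t_1\asymp\lambda^3$. Let $\tilde\psi$ equal $\psi$ on $[t_1,\infty)$ and continue along its tangent to the left of $t_1$. Put $\tilde\Psi(v)=\sum_i\tilde\psi(v_i)$.

The function $\tilde\psi$ is convex, lies below $\psi$, and satisfies $-p^{1/4}\le\tilde\psi'\le C$ on $I$. It also satisfies the first bound of Lemma 2.1(3). Moreover,
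$$\psi''\le Cp^{5/4}\ \text{ on }[t_1,\infty),\qquad \lambda^4p^{5/4}=o(1).\tag{3}$$

**Lemma 2.2.** *Let $t\in I$, $0<h\le\lambda^4$ and $r=-h\psi'(t)$.*

1. *$t+r\ge\min\{t,1\}$ and $t+r\ge\min\{t,t_1\}+hp^{1/4}$.*
2. *If $r\le p^{-0.95}$, then $\tilde\psi(t+r)\le\tilde\psi(t)-pr^2$.*

*Proof.* By (3), the map $t\mapsto t-h\psi'(t)$ is increasing on $[t_1,\infty)$. It fixes $1$ and sends $t_1$ to $t_1+hp^{1/4}$. For $t<t_1$ we have $r\ge hp^{1/4}$. This proves item 1.

If $t\ge t_1$, Taylor's formula and (3) show that $\tilde\psi$ decreases by at least $r^2/(2h)\ge pr^2$. If $t<t_1$, we use $\tilde\psi'\le-cp^{1/4}$ to the left of $t_1+1/p$. The decrease is then at least
$$cp^{1/4}\min\{r,1/p\}-Cr\ \ge\ (cp^{0.2}-C)r\ \ge\ pr^2.\qquad∎$$

### 2.2. Properties of a Newton step

Let $P$ be the orthogonal projector onto $\mathcal N$, and let $H=2P-\mathrm{Id}$, an orthogonal matrix. For a step size $\alpha$, put
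$$h=\alpha/2,\qquad \delta=-h\nabla\Psi(v),\qquad \eta=H\delta .$$
Then $\alpha d_x=\delta+\eta$ and $\alpha d_s=\delta-\eta$. With a superscript $+$ for the new point,
$$(v^+)^2=(v+\delta)^2-\eta^2,\qquad\|\eta\|=\|\delta\|.\tag{4}$$

**Lemma 2.3.** *If $v+\delta\ge\frac34e$ and $\|\delta\|\le\frac14$, the new point is strictly feasible, and*
$$v^+=v+\delta-E\ \text{ with }\ 0\le E\le2\eta^2,\qquad \|H^+-H\|\le C\|\delta\|.$$

*Proof.* Feasibility follows from $v+\delta\pm\eta>0$, and (4) gives $E=\eta^2/(v+\delta+v^+)$.

We have $\mathcal N^+=D\mathcal N$, where $D=\mathrm{diag}\sqrt{(v+\delta-\eta)/(v+\delta+\eta)}$. Hence
$$\|(\mathrm{Id}-P^+)P\|\le\|D-\mathrm{Id}\|,\qquad \|(\mathrm{Id}-P)P^+\|\le\|D^{-1}-\mathrm{Id}\|.$$
Both right sides are at most $C\|\delta\|$. Now use $P^+-P=P^+(\mathrm{Id}-P)-(\mathrm{Id}-P^+)P$. ∎

The method under study is the following.

> **Algorithm 1.** Start with $\mu=1$ and a strictly feasible point satisfying $\Psi(v)\le\tau$.
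> While $n\mu\ge\epsilon$, perform an *outer iteration*:
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (1), choose $\alpha>0$ that keeps $x$ and $s$ positive, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

## 3. Complexity analysis

### 3.1. Choice of the displacement step

Put $\sigma=\frac12\|\nabla\Psi(v)\|$, and let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The analysis in [1] covers the steps $\alpha\le\alpha^*=(\rho(\sigma)-\rho(2\sigma))/(2\sigma)$. These steps cannot give a dependence on $p$ better than linear.

**Proposition 3.1.** *If all steps satisfy $\alpha\le\alpha^*$, then on every problem $J$ consecutive outer iterations contain at least $cp(J-C)$ inner iterations.*

*Proof.* On $(0,1]$ we have $\psi''\ge L(1)|\psi'|$. Thus $\rho(\sigma)-\rho(2\sigma)\le(\log2)/L(1)$, and $\|\delta\|=\alpha\sigma\le C/p$.

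By (4), $\|v^+\|^2=\|v\|^2+2v^T\delta$, so a step lowers $\|v\|$ by at most $2\|\delta\|$. Between outer iterations, $\|v\|=\sqrt n+O(1)$. Each update therefore raises $\|v\|$ by at least $c$, and the steps must undo all but $O(1)$ of the total increase. ∎

We use instead
$$\boxed{\ \alpha=2h,\qquad h=\min\left\{\lambda^4,\ \frac{\lambda}{\|\nabla\Psi(v)\|},\ \frac{\lambda^2}{\|(\nabla\Psi(v))_-\|}\right\}}\tag{5}$$
where a quotient with zero denominator is $+\infty$. Thus $\|\delta\|\le\lambda$ and $\|\delta_+\|\le\lambda^2$. A step is *regular* if $h=\lambda^4$.

This rule can push a coordinate with a large barrier term well above $1$. The overshoot then absorbs the errors $E$ that the coordinate receives in later steps. Since $H$ changes slowly, only a few coordinates receive large errors during one outer iteration.

### 3.2. Analysis of one outer iteration

Let $\hat v$ be the scaled vector just before an update, so $\Psi(\hat v)\le\tau$. Let $v^0=\hat v/\sqrt{1-\theta},v^1,\dots$ be the inner iterates. Let $N$ be the smaller of $\lfloor p^{0.35}\rfloor$ and the number of inner iterations. Sums over $k$ run over $0\le k<N$.

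We separate the motion common to all coordinates by defining
$$z_0=(1-\theta)^{-1/2}-1,\qquad q_k=h_k\psi'(1+z_k),\qquad z_{k+1}=z_k-q_k.$$
Here $z_0\asymp\theta\le\nu/p$ and $p\lambda^4=o(1)$. By Lemma 2.1(1), the $z_k$ are positive and decreasing, and
$$q_k\asymp ph_kz_k,\qquad q_k\le C\lambda^4,\qquad \sum_k\sqrt n\,q_k\le\sqrt n\,z_0\le C.\tag{6}$$

Put $u^k=v^k-z_ke$ and $r^k=\delta^k+q_ke$. Then
$$u^{k+1}=u^k+r^k-E^k,\qquad u^0-e=(1+z_0)(\hat v-e).\tag{7}$$
We call $r_i^k$ a *move*. It is *long* if $r_i^k>p^{-0.95}$ and *short* otherwise.

**Lemma 3.2.** *The first $N$ steps preserve strict feasibility, and the following hold.*

1. *Each move has the form $r_i^k=-h'\psi'(u_i^k)$ with $ch_k\le h'\le h_k$. Moreover, $-C\lambda^4\le r_i^k\le2\lambda^2$ and $\frac34\le u_i^k\le\max\{u_i^0,1+2\lambda^2\}$.*
2. *$\Psi(u^0)\le\Psi(\hat v)+o(1)$, and $\tilde\Psi(u^k)\le\Psi(\hat v)+o(1)$ for $k\le N$.*
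3. *The squares of all short moves sum to at most $C/p$. The squares of the long moves in one step sum to at most $4\lambda^4$. Hence $\sum_k\|r^k\|^2\le p^{-0.98}$.*
4. *$\sum_k\|\delta^k\|\le C$, $\ \sum_k\|E^k\|_1\le C\lambda$, and $\sqrt n\,q_k\le\min\{2\lambda,Cph_k\}$.*

*Proof.* We prove item 1 by induction, with the stronger lower bound $u_i^k\ge1-C\lambda^3-2k\lambda^2$. This bound holds for $k=0$ by (7) and Lemma 2.1(4). The identity
$$r_i^k=-h_k\int_1^{u_i^k}\psi''(t+z_k)\,dt$$
and Lemma 2.1(1) give the form of the move. Its bounds follow from $\psi'\le C$ on $I$, from $\|\delta^k_+\|\le\lambda^2$ and from (6). By Lemma 2.2(1),
$$v^k+\delta^k\ge u^k+r^k\ge\min\{u^k,e\}.$$
So Lemma 2.3 applies, and $\|E^k\|_1\le2\lambda^2$. Only coordinates below $1$ move upwards. This completes the induction.

Next, $(t-1)\psi'(t)\le C\psi(t)\log p$ for all $t\in I$ with $t\ge1-C\lambda^3$. For $t\ge1$ this follows from the concavity of $\psi'$. For $t<1$ with $f(t)\le2$, use $|\psi'(t)|\le Cp(1-t)$ and Lemma 2.1(3). For $f(t)>2$, use Lemma 2.1(2). Convexity and (7) now give
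$$\Psi(u^0)-\Psi(\hat v)\le Cz_0\Psi(u^0)\log p,$$
which proves the first part of item 2.

A long move satisfies $r_i^k\le2\delta_i^k$ by (6). The long moves of one step therefore have squares summing to at most $4\lambda^4$, and their sum is at most $4\lambda^4p^{0.95}$. Applying Lemma 2.2(2) to the short moves, we obtain
$$\tilde\Psi(u^{k+1})\le\tilde\Psi(u^k)-p\sum_{i:\ \text{short}}(r_i^k)^2+C\lambda^4p^{0.95}+2\lambda^2p^{1/4}.$$
Over $N\le p^{0.35}$ steps, the last two terms add up to $o(1)$. Items 2 and 3 follow.

Finally, $\sum_k\|\delta^k\|\le\sqrt n\,z_0+(Np^{-0.98})^{1/2}\le C$ and $\|E^k\|_1\le2\lambda\|\delta^k\|$. Also $\sqrt n\,q_k\le\|\delta^k\|+\|r^k\|\le2\lambda$. The remaining bound follows from (6). ∎

**Lemma 3.3.** *There is a set $\mathcal F$ of at most $C/\lambda$ indices such that, for $i\notin\mathcal F$, all errors satisfy $E_i^k\le C\lambda^3$, and*
$$f(u_i^k)\le C\max\{f(u_i^j),\,p^{0.35}\}\qquad(0\le j\le k\le N).\tag{8}$$

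*Proof.* Put $\varphi_i=\max_{k\le N}(H_ke)_i^2/n$. The triangle inequality and Lemmas 2.3 and 3.2(4) give
$$\Big(\sum_i\varphi_i\Big)^{1/2}\le1+\sum_k\|H_{k+1}-H_k\|\le C.$$
For a small constant $\kappa>0$, let $\mathcal F$ consist of the indices with
$$\varphi_i>\kappa\lambda\qquad\text{or}\qquad\sum_k(H_kr^k)_i^2>1/p.$$
Then $|\mathcal F|\le C/(\kappa\lambda)+p^{0.02}$.

Let $i\notin\mathcal F$. Since $\eta^k=H_kr^k-q_kH_ke$, Lemma 3.2(4) gives
$$E_i^k\le\min\{16\kappa\lambda^3,\ C\kappa p\lambda^2h_k\}+4(H_kr^k)_i^2.\tag{9}$$
In particular, $E_i^k\le C\lambda^3$.

Define $t_2$ by $f(t_2)=p^{0.34}$, and put $t_3=t_2-16\kappa\lambda^3$. By Lemma 2.1(1), we can fix $\kappa$ so that $f(t_3)\le p^{0.35}$.

If $u_i^k\le t_2$, then $r_i^k\ge cp^{0.34}h_k$. This exceeds the minimum in (9), because $p\lambda^2=p^{1/3+o(1)}$. If $u_i^k>t_2$, then $u_i^k+r_i^k\ge t_2$. In both cases,
$$\min\{u_i^{k+1},t_3\}\ge\min\{u_i^k,t_3\}-4(H_kr^k)_i^2.$$
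Summation gives $u_i^k\ge\min\{u_i^j,t_3\}-4/p$, and (8) follows from Lemma 2.1(1). ∎

**Lemma 3.4.** *At most $C/\lambda$ of the first $N$ steps are not regular.*

*Proof.* By Lemma 3.2(4), at most $C/\lambda$ steps have $\|\delta^k\|=\lambda$. Every other step that is not regular has $\|r^k_+\|\ge\|\delta_+^k\|=\lambda^2$. It suffices to show that, after discarding at most three steps, the squares of all positive moves sum to at most $C\lambda^3$. The short moves contribute at most $C/p\le C\lambda^3$.

*Moves inside $\mathcal F$.* By (7) and Lemma 3.2(1),
$$\sum_k(r_i^k)_+=u_i^N-u_i^0+\sum_k(r_i^k)_-+\sum_kE_i^k\le C\lambda^2+\sum_kE_i^k.$$
Summed over $i\in\mathcal F$, this is at most $C\lambda$. Each move is at most $2\lambda^2$, so the squares contribute at most $C\lambda^3$.

*Long moves outside $\mathcal F$.* Let $i\notin\mathcal F$. By (8), we always have $f(u_i^k)\le Cp$, and hence $u_i^k\ge1-C\lambda^3$. Since $E_i^k\le C\lambda^3$, a long move leaves this coordinate above $1$.

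A long move also requires $f(u_i^k)\ge p^{-0.95}\lambda^{-4}\ge p^{0.38}$. By (8), the coordinate therefore makes at most one long move. If it makes one, then $f(u_i^0)\ge2$, and the move is at most
$$C\lambda^4f(u_i^0)\le Cp\lambda^4\psi(u_i^0).$$
All these moves together sum to at most $Cp\lambda^4=C\lambda\log p$. Those of size at most $\lambda^2/\log p$ thus have squares summing to at most $C\lambda^3$.

It remains to count the steps in which a move outside $\mathcal F$ exceeds $\lambda^2/\log p$. At such a step, put $f^*=\max_{i\notin\mathcal F}f(u_i^k)$. Then $h_kf^*\ge\lambda^2/\log p$, so $f^*\ge p^{0.6}$. Every $i\notin\mathcal F$ with $f(u_i^k)\ge p^{-0.2}f^*$ makes a long move at this step. By (8), all later values of $f$ outside $\mathcal F$ are at most $Cp^{-0.2}f^*$. Since $f^*\le Cp$ at the first such step, there are at most three of them. ∎

Call $v$ *quiet* if $v\ge t_1e$ and $\Psi(v)\le\tau+1$.

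**Lemma 3.5.** *There is $k_1\le C/\lambda$ such that either the inner loop stops at $v^{k_1}$, or $v^{k_1}$ is quiet and $\Psi(v^{k_1})\le\Psi(\hat v)+o(1)$. In both cases,*
$$\|v^{k_1}-e\|^2\le\|\hat v-e\|^2+C\lambda^3.\tag{10}$$

*Proof.* By Lemma 3.4, all indices selected below are at most $C/\lambda<\lfloor p^{0.35}\rfloor$. If the loop stops before they are reached, let $k_1$ be the stopping index.

A regular step multiplies $z_k$ by at most $1-c\lambda\log p$. After $C/\lambda$ regular steps, we thus have $\sqrt n\,z_k\le1/p$. From then on $\sqrt n\,q_k\le C\lambda^4$, so by Lemma 3.2(3) the remaining errors $\|E^k\|_1$ sum to at most $Cp^{-0.98}$.

At the next regular step, (5) gives $\|(\nabla\Psi)_-\|\le\lambda^{-2}$, and hence $\min_iv_i^k\ge1-C\lambda^3$. Suppose this minimum stayed below $t_1$ during $\lceil1/\lambda\rceil$ further regular steps and the steps between them. By Lemma 2.2(1), it would rise by at least $\lambda^3p^{1/4}-Cp^{-0.98}$ and so exceed $1$, a contradiction. Thus $v^{k_1}\ge t_1e$ for some $k_1\le C/\lambda$ with $\sqrt n\,z_{k_1}\le1/p$.

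We now drop the index $k_1$. Convexity and Lemma 2.1(2) give
$$\Psi(v)=\tilde\Psi(v)\le\tilde\Psi(u)+z\sqrt n\,\|(\nabla\Psi(v))_+\|\le\tilde\Psi(u)+C\sqrt{\Psi(v)/p}.$$
Together with Lemma 3.2(2), this proves the first assertion.

In both cases $\Psi(v)\le\tau+1$, so $\|(v-e)_-\|^2\le C/p$ by Lemma 2.1(3). For each $i$, one of $v_i,u_i$ is at distance at least $z/2$ from $1$. Hence $cnpz^2\le\tilde\Psi(v)+\tilde\Psi(u)$, which gives $nz^2\le C/p$.

Treating the cases $u_i\le1+1/p$ and $u_i>1+1/p$ separately, and using $z\le C/p$, we find
$$(v_i-1)_+^2\le(u_i-1)_+^2+2z^2+C\tilde\psi(u_i)/p.$$
Therefore $\|v-e\|^2\le\|(u-e)_+\|^2+C/p$.

Step $k$ raises $\|(u-e)_+\|^2$ by at most $\|r^k\|^2$. By Lemma 3.2(3), the total increase is at most $C/p+4k_1\lambda^4\le C\lambda^3$. By (7), the initial value is at most $\|\hat v-e\|^2+C/p$. This proves (10). ∎

**Lemma 3.6.** *If $v$ is quiet, the step (5) preserves strict feasibility, $v^+$ is quiet, and*
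$$\|v^+-e\|^2\le\|v-e\|^2-\lambda^4\Psi(v).$$

*Proof.* By Lemma 2.1(2), $\|\nabla\Psi(v)\|^2\le Cp^{5/4}\Psi(v)$. By (3), the step is regular and $\|\delta\|^2=o(1)\lambda^4\Psi(v)$. Lemmas 2.2(1) and 2.3 give strict feasibility and
$$v_i^+\ge t_1+\lambda^4p^{1/4}-2\|\delta\|^2\ge t_1.$$
Taylor's formula then yields
$$\Psi(v^+)\le\Psi(v)-\lambda^{-4}\|\delta\|^2\left(1-2\|\delta\|-C\lambda^4p^{5/4}\right)\le\Psi(v).$$
Finally, convexity gives $(v-e)^T\nabla\Psi(v)\ge\Psi(v)$. As in the classical analysis of subgradient methods,
$$\|v^+-e\|^2\le\|v-e\|^2-2\lambda^4\Psi(v)+C\|\delta\|^2,$$
and the last term is at most $\lambda^4\Psi(v)$. ∎

### 3.3. Iteration bound

**Theorem 3.7.** *Fix $\tau\ge1$ and $\nu>0$. Let $p$ be sufficiently large, $n\ge p^2$ and $\theta=\nu/\sqrt n$. On every problem, Algorithm 1 with the KF (2) and the step size (5) has the following properties.*

1. *An outer iteration entered with $\Psi(\hat v)\le\tau/2$ contains at most $C(p/\log p)^{1/3}$ inner iterations.*
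2. *From every start with $\Psi\le\tau$, the first $J$ outer iterations contain at most $C(p/\log p)^{1/3}(J+p)$ inner iterations. For $\epsilon\le n/2$, the total is*
$$O\left(\Big(\frac p{\log p}\Big)^{1/3}\sqrt n\,\log\frac n\epsilon\right).$$

*Proof.* Item 1 follows from Lemma 3.5, since $\tau/2+o(1)\le\tau$.

For item 2, each outer iteration has at most $C/\lambda$ steps before the index $k_1$. The update and these steps together raise $\|v-e\|^2$ by at most $C\lambda^3$. By Lemma 3.6, each later step lowers this quantity by at least $\lambda^4\tau$. Its initial value is at most $4\tau$, so the later steps number at most
$$\frac{4\tau+CJ\lambda^3}{\lambda^4\tau}\le\frac{C(p+J)}{\lambda}.$$
To finish, use $J\le1+\theta^{-1}\log(n/\epsilon)$ and $p\le\sqrt n$. ∎

## 4. A worst-case example

The example consists of independent blocks. Some of their products $x_is_i/\mu$ form an evenly spaced ladder just above $1$. Any fast progress pushes the ladder below $1$, and each step can lift at most one rung back.

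### 4.1. The test problem

Put $B(w)=\sqrt w\,f(\sqrt w)$. With $w=xs/\mu$, the right side of the last equation in (1) is $\mu(B(w)-w)$. We have $B(1)=1$ and $-(\log B)'\asymp p$ on $[\frac12,2]$. We may therefore fix $d=C_1\lambda^3$, with a constant $C_1$, so that
$$B(w')\le p^{-10}B(w)\qquad\text{for }w,w'\in[\tfrac12,2],\quad w'\ge w+d/2.\tag{11}$$

Let $\gamma>0$ be a small constant chosen below, and put
$$m=\lfloor(\gamma/d)^{1/3}\rfloor,\qquad M_1=\dots=M_m=\Big\lfloor\frac n{4m}\Big\rfloor,\qquad M_0=n-2(m+1)-mM_1.$$
Then $M_0\ge n/2$. Until $\gamma$ is fixed, the constants $c,C$ do not depend on it.

**Example 4.1.** Minimize the sum of all $n$ variables subject to $x\ge0$ and
$$x_{j,1}+x_{j,2}+\frac1{\sqrt{M_j}}\sum_{i=3}^{M_j+2}x_{j,i}=b_j,\qquad j=0,\dots,m.$$
In each block, we call the first two coordinates *light* and the others *heavy*. The starting point has $y=0$, $s=e$, heavy variables equal to $1$, and light variables $x_{j,i}=(1-\theta)a_{j,i}$, where
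$$a_{0,1}=a_{0,2}=1+m^{-1/2},$$
$$a_{j,1}=1+jd,\qquad a_{j,2}=1+(2m+1-j)d\qquad(1\le j\le m).$$
The numbers $b_j$ are chosen to make this point feasible.

Since $\theta=o(d)$, all initial products are at least $1$. For $t\ge1$ we have $\psi(t)\le(t^2-1)/2$. The initial proximity is therefore at most
$$m^{-1/2}+\tfrac12m(2m+1)d=o(1).\tag{12}$$

### 4.2. The motion of a block

After the first update, divide $x$, $b$ and $\mu$ by $1-\theta$. This changes neither $v$ nor the admissible step sizes, and it makes $\mu=1$.

Consider one block and omit its index. Its two light coordinates share a dual slack $s$. By symmetry, its heavy coordinates keep common values $x_h,s_h$. With $X=x_1+x_2$ and $X^0=a_1+a_2$, feasibility gives
$$x_h=\frac1{1-\theta}-\frac{X-X^0}{\sqrt M},\qquad s_h=1+\frac{s-1}{\sqrt M}.$$
The block is thus described by $\xi=(x_1,x_2,s)$, which starts at $(a_1,a_2,1)$. Put
$$Z=\sqrt M\,(x_hs_h-1),\qquad G=\sqrt M\,\big(B(x_hs_h)-x_hs_h\big),\qquad B_i=B(x_is).$$

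The heavy equations of (1) reduce to $x_h\Delta s-s_h\Delta X=G$. The light ones read $s\Delta x_i+x_i\Delta s=B_i-x_is$. Hence
$$\Delta s=\frac{sG+s_h(B_1+B_2-Xs)}{x_hs+s_hX},\qquad \Delta x_i=\frac{B_i}{s}-x_i\Big(1+\frac{\Delta s}{s}\Big).\tag{13}$$
Let $F(\xi)$ be the vector obtained from (13) by setting $B_1=B_2=0$. In all regions used below,
$$\Delta\xi=F(\xi)+O(B_1+B_2).\tag{14}$$

The initial value of $Z$ is $Z^0=\sqrt M\theta/(1-\theta)$. So $Z^0\asymp1$ in block $0$, and $Z^0\asymp m^{-1/2}$ in the other blocks. Put $\varrho=\min\{1,Z^0\}/10$ and define the convex set
$$R=\{\xi:\ x_1,x_2\in[0.8,1.2],\ \ |X-X^0|+|s-1|\le\varrho\}.$$
Blocks $1,\dots,m$ have the same $M$ and $X^0$, and therefore the same $F$ and $R$.

**Lemma 4.2.** *On $R$ we have $Z\asymp Z^0$ and $\|F\|\le CpZ^0$. The $s$-component of $F$ is at most $-cpZ^0$, and $F$ is Lipschitz with constant $Cp$.*

*Proof.* On $R$, both $x_h$ and $s_h$ are $1+o(1)$. Since $\partial Z/\partial X=-s_h$ and $\partial Z/\partial s=x_h$, we have $|Z-Z^0|\le Z^0/5$. Thus $x_hs_h-1\asymp\theta=O(1/p)$.

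Within $O(1/p)$ of $1$, the derivative of $B(w)-w$ lies between $-Cp$ and $-cp$. So $-G\asymp pZ^0$, and $G$ is Lipschitz with constant $Cp$. The claims now follow from (13), because $pZ^0\to\infty$. ∎

**Lemma 4.3.** *Let $0\le k<m$ and $Y,S=1+O(m^{-1/2})$. Suppose every block $j>k$ is within distance $p^{-7}$ of $(Ya_{j,1},Ya_{j,2},S)$. Let $B^*$ be the value of $B_1$ in block $k+1$. Then:*

1. *$\|F\|\le Cp$ in the blocks $j>k$;*
2. *$B_1+B_2\le2p^{-10}B^*$ in the blocks $j\ge k+2$;*
3. *every step size that preserves positivity satisfies $\alpha B^*\le C(1+\alpha p)$.*

*Proof.* In these blocks $Z=O(m^{-1/2})$, so $x_hs_h-1=O(n^{-1/2})=O(1/p)$. Thus $|G|=O(pm^{-1/2})\le p$, which gives item 1.

The smallest light product in the blocks $j>k$ is the first one of block $k+1$. Every other one exceeds it by at least $d/2$. So (11) gives item 2. It also gives $B_2\le p^{-10}B^*$ in block $k+1$.

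In that block, (13) shows that $\Delta s/s\ge cB^*-Cp$. Positivity of the new $x_2$ requires $\alpha\Delta s/s<1+\alpha B_2/(x_2s)$. Together these inequalities give item 3. ∎

### 4.3. The lower bound

**Theorem 4.4.** *Fix $\tau\ge1$ and $\nu>0$. Let $p$ be sufficiently large, $n\ge p^2$ and $\theta=\nu/\sqrt n$. For a suitable constant $\gamma$, the starting point of Example 4.1 has proximity $o(1)$, and the first outer iteration of Algorithm 1 with the KF (2) contains at least*
$$m\ \ge\ c\,(p/\log p)^{1/3}$$
*inner iterations, for every choice of the step sizes.*

*Proof.* The proximity was estimated in (12). Let $\alpha_0,\alpha_1,\dots$ be the step sizes, and put $\beta_k=p\alpha_k$. We show that $\Psi>\tau$ at every iterate $k<m$.

For $1\le j\le m$, compare block $j$ with a *model* that has the same initial state and follows $\xi\mapsto\xi+\alpha_kF(\xi)$. By (13), its state has the form $(Y_ka_{j,1},Y_ka_{j,2},S_k)$, with $Y_k,S_k$ independent of $j$. Write $S_{k+1}=S_k(1+g_k)$ and $W_k=Y_kS_k$. Then $W_0=1$ and
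$$W_{k+1}=W_k(1+g_k)(1-\alpha_k-g_k)=W_k\big(1-g_k^2-\alpha_k(1+g_k)\big).\tag{15}$$

*First stage.* We prove by induction that the following hold for each $k<m$ with $W_0,\dots,W_k\ge1-2md$.

- (a) The models satisfy $|X-X^0|+|s-1|\le\varrho/2$.
- (b) Block $0$ lies in its set $R$, and its light products are at least $1$.
- (c) $\sum_{i<k}\beta_i\le1$.
- (d) Each block $j>k$ is within $p^{-9}$ of its model.

They hold for $k=0$. Assume that they hold up to $k$.

In block $0$ we have $B_1+B_2\le2$. Lemma 4.2 and (14) give $\Delta s\le-cp$ and $\|\Delta\xi\|\le Cp$ there. Positivity of its slack therefore forces
$$\beta_k\le C.$$
For the models, Lemma 4.2 gives
$$-g_k\asymp\beta_km^{-1/2},\qquad Y_{k+1},S_{k+1}=1+O(m^{-1/2}).\tag{16}$$

By Lemma 4.3, $\alpha_k(B_1+B_2)\le Cp^{-10}$ in each block $j\ge k+2$. The same bound held for this block at all earlier steps. Let $D_i$ be its distance from its model at iterate $i$. By (a) and (d), both states lie in $R$ for $i\le k$. Hence
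$$D_0=0,\qquad D_{i+1}\le(1+C\beta_i)D_i+Cp^{-10}\quad(i\le k).$$
Since $\sum_{i\le k}\beta_i\le C$, we obtain $D_{k+1}\le Cmp^{-10}\le p^{-9}$. So (d) holds at $k+1$, whatever the value of $W_{k+1}$.

Now suppose that also $W_{k+1}\ge1-2md$. Then (15), (16) and the Cauchy–Schwarz inequality give
$$\sum_{i\le k}\beta_i^2\le Cm^2d\le\frac{C\gamma}{m},\qquad \sum_{i\le k}\beta_i\le C\sqrt\gamma .$$
The models have thus moved by at most $C\sqrt{\gamma/m}$ in total, and block $0$ by at most $C\sqrt\gamma$. Fix $\gamma$ so small that these bounds imply (a), (c) and the first part of (b) at $k+1$.

By (13), step $i$ multiplies each light product of block $0$ by at least $1-C\beta_i^2-\alpha_i$. These products therefore remain at least $(1+m^{-1/2})(1-C/m)\ge1$. The induction is complete.

Throughout this stage, the heavy products of block $0$ exceed $1$ by an amount of order $\theta$. By Lemma 2.1(3),
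$$\Psi\ge cM_0\,p\,\theta^2\ge cp>\tau.$$

*Second stage.* Suppose there is a first index $k_*<m$ with $W_{k_*}<1-2md$. We claim that, for $k_*\le k<m$, every block $j>k$ is within $p^{-9}+(k-k_*)p^{-8}$ of the fixed point
$$(Y_{k_*}a_{j,1},\,Y_{k_*}a_{j,2},\,S_{k_*}).$$
For $k=k_*$, this was proved above.

Assume the claim at $k$. By (16), Lemma 4.3 applies. The first light product of block $k+1$ is at most
$$(1-2md)(1+md)+Cp^{-7}\le1-d/2.$$
Hence $B^*\ge p^{10}$ by (11). By Lemma 2.1(2), this coordinate alone makes $\Psi>\tau$.

Lemma 4.3(3) now gives $\alpha_kB^*\le C$, and so $\alpha_k\le Cp^{-10}$. By (14) and Lemma 4.3(1–2), each block $j\ge k+2$ moves by at most $Cp^{-9}\le p^{-8}$. This proves the claim at $k+1$.

Thus $\Psi>\tau$ at all the iterates $0,\dots,m-1$. ∎

### Comments

- Theorem 4.4 assumes neither a decrease of $\Psi$ nor a bound on the growth of the variables. It covers the default step, exact line search, and the fraction-to-the-boundary step used in the experiments of [1].
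- The cube root comes from one balance. Recentering in $m$ steps would lower the ladder by at least a constant times $m^{-2}$, while the ladder has height of order $m(\log p)/p$.
- Theorems 3.7 and 4.4 use only that $\psi'=t-f$, where $f$ is smooth, positive, decreasing and convex, $f(1)=1$, and $-f'/f\asymp p$ on $I$. They therefore also hold for three of the KFs compared in [1], those with barrier terms
$$\frac{t^{1-p}-1}{p-1},\qquad \frac{e^{p(1/t-1)}-1}{p},\qquad \frac4{\pi p}\Big(\tan^p\frac{\pi}{2t+2}-1\Big).$$

## 5. Conclusions and remarks

Let $\tau$ and $\theta\sqrt n$ be fixed, and let $p\le\sqrt n$ be large. Over all problems and all points of proximity at most $\tau/2$, the worst-case cost of one update under the best step sizes is $\Theta((p/\log p)^{1/3})$. No step-size rule admits a bound per update that is independent of $p$.

For the choice $p=\log n$ of [1], the step (5) replaces the factor $\log^2n$ in the small-update complexity by $(\log n/\log\log n)^{1/3}$. An analysis that multiplies the number of updates by a bound valid on the whole $\tau$-neighborhood cannot do better. The results are asymptotic, and we have not optimized the constants.

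The starting point of Example 4.1 is close to the central path but not on it, and the ladder is used only once. It remains open whether an amortized analysis of some other step-size rule can reduce the factor $(p/\log p)^{1/3}$ over a whole run.

## References

1. S. Guerdouh, W. Chikouche, I. Touil, An efficient primal-dual interior point algorithm for linear optimization problems based on a novel parameterized kernel function with a hyperbolic barrier term, preprint.
2. J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Math. Program.* 93 (2002), 129–171.
3. Y. Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM J. Optim.* 15 (2004), 101–128.
4. M. Bouafia, D. Benterki, A. Yassine, An efficient primal-dual interior point method for linear programming problems based on a new kernel function with a trigonometric barrier term, *J. Optim. Theory Appl.* 170 (2016), 528–545.
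5. I. Touil, W. Chikouche, Primal-dual interior point methods for semidefinite programming based on a new type of kernel functions, *Filomat* 34 (2020), 3957–3969.
6. S. Guerdouh, W. Chikouche, I. Touil, A. Yassine, Complexity of primal-dual interior-point algorithm for linear programming based on a new class of kernel functions, *Kybernetika* 59 (2023), 827–860.
7. M. J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996), 233–252.
8. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008), 1–14.
9. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018), 140–178.
10. W. Ai, S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005), 400–417.
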